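# On the R-Superlinear Convergence of Self-Scaling Methods at Singular Minimizers of Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-scaling quasi-Newton methods often do well when the Hessian at the minimizer is singular, but only linear convergence has been expected of them there. We show that this limit can be removed for convex functions.

Suppose first that the lowest nonconstant Taylor term at the minimizer is a positive definite form of degree $p$. We multiply the Oren–Luenberger scaling factor by a negative power of the gradient norm, and let the line search aim at a decrease equal to $1/p$ of the linear prediction. The self-scaling BFGS method then converges from every start with R-order at least $3n/(3n-1)$, whatever the form and its degree.

For general singularities we replace the scalar degree by a matrix, which is estimated by a scaled rank one update in dimension $O(n^2)$. With restarts, the best iterates of this second method converge with R-order greater than one on every convex analytic function that attains its minimum. It uses only function and gradient values, and needs no knowledge of the rank, the degrees or the minimum value. All results are asymptotic and assume exact arithmetic.

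## 1. Introduction

We consider the problem
$$\min_{x\in R^n} f(x), \tag{1.1}$$
where $f$ is convex and its gradient $g$ is locally Lipschitz. The self-scaling BFGS method of Oren and Luenberger [12] starts from $x_0$ and a symmetric positive definite $H_0$, and sets
$$x_{i+1}=x_i-\lambda_iH_ig_i,\qquad \lambda_i>0,$$
$$H_{i+1}=\gamma_i\Big(I-\frac{s_iy_i^T}{s_i^Ty_i}\Big)H_i\Big(I-\frac{y_is_i^T}{s_i^Ty_i}\Big)+\frac{s_is_i^T}{s_i^Ty_i}. \tag{1.2}$$
Here $g_i=g(x_i)$, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. The choice $\gamma_i=1$ gives the BFGS method. A common self-scaling choice is
$$\gamma_i^{OL}=s_i^TH_i^{-1}s_i\,/\,s_i^Ty_i. \tag{1.3}$$

In the experiments of Brodlie [3] and of Shanno and Phua [16], scaling at every iteration paid off mainly when the Hessian at the solution was singular. Schnabel [14] sought the reason. He proved that at a nonsingular minimizer, Q-superlinear convergence with unit steps forces (1.3) to tend to one. For $f(x)=x^{2k}$, $k>1$, he exhibited a linearly convergent run on which (1.3) stays above one. He concluded that scaling deserves further study on singular problems, while noting that neither Newton nor quasi-Newton methods are better than linear on them in general.

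Later analyses fit this picture. Nocedal and Yuan [11] proved global convergence with (1.3) on convex functions, and showed that its directions approach Newton's at a nonsingular solution. Jin, Ren, Ho and Mokhtari [9] found the linear rate of Schnabel's example for the BFGS method on powers of a quadratic, when $H_0$ is the exact inverse Hessian. The doubly exponential rate obtained by Kumada, Marumo and Takeda [10] for a BFGS variant assumes strong convexity and uses the Hessian.

We ask whether scaling can make convergence superlinear on singular problems. We say that $x_i\to x_*$ with *R-order at least* $\tau$ if
$$\liminf_{i\to\infty}\,(-\log\|x_i-x_*\|)^{1/i}\ge\tau .$$
For $\tau>1$ the error then decays doubly exponentially.

In Section 2 we show that (1.2), with suitable $\gamma_i$ and $\lambda_i$, has R-order at least $3n/(3n-1)$ when $f$ has a positive homogeneous leading term. If the degree of this term exceeds two, the Hessian at the solution is zero. In Section 3 we show, for smooth $f$, that the line search is cheap and that the degree need not be known.

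Section 4 treats Hessians of any rank and any finite orders of degeneracy. It uses a second method, which is not an instance of (1.2). In Section 5 we relate both methods to earlier work, and give an example on which exact line searches yield only linear convergence for every choice of $\gamma_i$. Section 6 is a summary.

Except in Corollary 4.4, we assume that $f$ has a unique minimizer $x_*$, so that its level sets are compact. We write
$$e=x-x_*,\qquad t(x)=f(x)-f(x_*),$$
and $e_i,t_i$ for their values at $x_i$. Convexity gives $t\le g^Te$. Vector norms are Euclidean. The letters $c,C$ denote positive constants that do not depend on the iteration number, and $a\asymp b$ means $cb\le a\le Cb$. A method that meets a zero gradient has solved (1.1), so we consider only runs on which this does not happen.

## 2. Sufficient conditions for superlinear convergence of the self-scaling BFGS method

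Let $p\ge2$. We use the following hypothesis.

**(H)** Near $x_*$ we have $t(x)=P(e)+R(e)$, where $P$ is continuously differentiable, positively homogeneous of degree $p$ and positive away from zero, and $\nabla R(e)=O(\|e\|^p)$.

This holds if $f$ is $C^{p+1}$ near $x_*$ and its first nonconstant Taylor term is a positive definite form of degree $p$. The level sets of $P$ need not be ellipsoids, and its Hessian may be singular away from zero, as it is for $\sum_j x_j^4$.

By (H), Euler's identity and compactness, the following hold on $D=\{x:f(x)\le f(x_0)\}$:
$$t\asymp\|e\|^p,\qquad \|g\|\asymp\|e\|^{p-1},\qquad |g^Te-pt|\le Ct^{1+1/p}. \tag{2.1}$$
The lower bound on $\|g\|$ comes from $t\le g^Te$.

**Algorithm 2.1** At iteration $i$ put
$$K_i=\max\{2,\ \|g_i\|^{-1/(p-1)}\}.$$
Choose any $\lambda_i>0$ such that
$$\big|\,p\,(f(x_{i+1})-f(x_i))-g_i^Ts_i\big|\le |g_i^Ts_i|/K_i , \tag{2.2}$$
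and apply (1.2) with $\gamma_i=K_i\gamma_i^{OL}$.

Condition (2.2) is a Goldstein test whose two constants approach $1/p$. It can always be met, since $(f(x_{i+1})-f(x_i))/g_i^Ts_i$ is continuous in $\lambda_i$, tends to one as $\lambda_i\to0$, and is negative for large $\lambda_i$. It implies
$$\frac{|g_i^Ts_i|}{2p}\le t_i-t_{i+1}\le\frac34|g_i^Ts_i|,\qquad s_i^Ty_i\ge\frac14|g_i^Ts_i|. \tag{2.3}$$
The last inequality uses $g_{i+1}^Ts_i\ge t_{i+1}-t_i$. In particular every $H_i$ is positive definite.

The algorithm is suggested by the identity $y_i^Te_{i+2}=0$, which Schnabel [14, (3.11)] observed for unit steps on quadratics. For a homogeneous function, Euler's identity gives
$$y_i^Te_{i+1}=p(t_{i+1}-t_i)-g_i^Ts_i .$$
Thus (2.2) makes the new error nearly orthogonal to $y_i$. The large factor $K_i$ discourages later steps from undoing this. The next lemma measures both effects.

**Lemma 2.2** Define
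$$B_i=\gamma_0\cdots\gamma_{i-1}H_i^{-1},\qquad h_i=g_i^TB_i^{-1}g_i,\qquad \beta_i=\frac{|g_i^Ts_i|}{s_i^Ty_i},\qquad \Phi_i=e_i^TB_ie_i .$$
Then $\beta_i\le4$, and
$$B_{i+1}=B_i+\frac{K_i\beta_i^2\,y_iy_i^T-g_ig_i^T}{h_i}, \tag{2.4}$$
$$\det B_{i+1}=K_i\det B_i, \tag{2.5}$$
$$\Phi_{i+1}=\Phi_i+\frac{K_i\beta_i^2(y_i^Te_{i+1})^2-(g_i^Te_i)^2}{h_i}. \tag{2.6}$$

*Proof:* The bound on $\beta_i$ is in (2.3). Inverting (1.2) and multiplying by $\gamma_0\cdots\gamma_i$ gives
$$B_{i+1}=B_i-\frac{B_is_is_i^TB_i}{s_i^TB_is_i}+\omega_i\frac{y_iy_i^T}{s_i^Ty_i},\qquad \omega_i=K_i\frac{s_i^TB_is_i}{s_i^Ty_i}.$$
This is the BFGS update of $B_i$ for the pair $(s_i,\omega_iy_i)$. It therefore multiplies the determinant by $\omega_is_i^Ty_i/s_i^TB_is_i=K_i$.

Since $B_is_i$ is a multiple of $g_i$, the subtracted matrix is $g_ig_i^T/h_i$, and $s_i^TB_is_i=(g_i^Ts_i)^2/h_i$. This proves (2.4).

Finally, $B_i-g_ig_i^T/h_i$ annihilates $s_i$. Its quadratic form thus takes the same value at $e_{i+1}=e_i+s_i$ as at $e_i$, which gives (2.6). ∎

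We now compare the trace with the determinant, as Powell [13] and Nocedal and Yuan [11] do. In the second part of the proof, the trace is controlled through $\Phi_i$.

**Theorem 2.3** Let $f$ be convex, with a locally Lipschitz gradient and a unique minimizer $x_*$. For every $p\ge2$, every $x_0$ and every positive definite $H_0$, the iterates of Algorithm 2.1 converge to $x_*$. If (H) holds with this $p$, the R-order is at least $3n/(3n-1)$.

*Proof:* Let $M$ be a Lipschitz constant of $g$ on a neighborhood of $D$. Then $\|y_i\|^2\le Ms_i^Ty_i$. For $C^2$ functions this follows by averaging the Hessian along the step, and the general case follows by mollification. By (2.3), $\sum_i|g_i^Ts_i|<\infty$, and so
$$\beta_i^2\|y_i\|^2\le M\beta_i|g_i^Ts_i|\to0 .$$

Suppose that the decreasing sequence $t_i$ has a positive limit. Then $\|g_i\|\ge t_i/\|e_i\|\ge c$, and $K_i$ is bounded. By (2.4), $\operatorname{tr}B_i$ is eventually decreasing. This is impossible, because $\det B_i\ge2^i\det B_0$. Hence $x_i\to x_*$.

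Now assume (H), and put $r_i=t_i^{1/p}$. This sequence decreases to zero, and (2.1) gives
$$\|e_i\|\asymp r_i,\qquad K_i\asymp r_i^{-1},\qquad \|y_i\|\le Cr_i^{p-1}.$$
Write
$$y_i^Te_{i+1}=(g_{i+1}^Te_{i+1}-pt_{i+1})-(g_i^Te_i-pt_i)+\big(p(t_{i+1}-t_i)-g_i^Ts_i\big).$$
The first two terms are $O(r_it_i)$ by (2.1). By (2.2) and (2.3), the third is at most $2pt_i/K_i$ in absolute value. Therefore
$$K_i\beta_i^2(y_i^Te_{i+1})^2\le Cr_it_i^2 .$$
Since $(g_i^Te_i)^2\ge t_i^2$, equation (2.6) shows that $\Phi_i$ is eventually decreasing, and hence bounded. The Cauchy–Schwarz inequality now gives
$$t_i^2\le(g_i^Te_i)^2\le h_i\Phi_i\le Ch_i .$$

Inserting this in (2.4), we find
$$\operatorname{tr}B_{i+1}-\operatorname{tr}B_i\le Cr_i^{-1}r_i^{2p-2}r_i^{-2p}=Cr_i^{-3}.$$
As $r_i$ is decreasing, it follows that
$$\operatorname{tr}B_{i+1}\le C(i+1)\,r_i^{-3}. \tag{2.7}$$

Let $L_i=\log(1/r_i)$ and $S_i=L_0+\dots+L_i$. Take logarithms in $\det B_{i+1}\le(\operatorname{tr}B_{i+1})^n$ and use (2.5) and (2.7). The result is
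$$S_i\le3nL_i+C(i+1).$$
Because $L_i\to\infty$, we have $S_i/(i+1)\to\infty$. Thus $L_i\ge(\frac1{3n}-o(1))S_i$, and
$$S_{i-1}=S_i-L_i\le\Big(1-\frac1{3n}+o(1)\Big)S_i .$$
It follows that $\liminf S_i^{1/i}\ge 3n/(3n-1)$, and the same bound then holds for $\liminf L_i^{1/i}$. ∎

The bound on the order does not deteriorate with $p$. It is the same at a highly degenerate minimizer as at a nonsingular one.

## 3. Cost of the line search and estimation of the degree

The tolerance in (2.2) tends to zero, so we must check that the work has not simply been moved into the line search. In this section $f$ is $C^{p+1}$ near $x_*$, and its first nonconstant Taylor term is a positive definite form $P$ of degree $p$.

Let $d$ be the unit vector along $-H_ig_i$, and put
$$\phi(\lambda)=f(x_i+\lambda d)-f(x_i),\qquad \sigma=-\phi'(0),\qquad \psi(\lambda)=p\phi(\lambda)+\sigma\lambda .$$
The function $\psi$ is convex and tends to infinity, with $\psi(0)=0$ and $\psi'(0)=-(p-1)\sigma$. It has exactly one positive zero $\ell$, and $\psi'(\ell)>0$. Condition (2.2) reads $|\psi(\lambda)|\le\sigma\lambda/K_i$.

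The search first finds the integer $j$ with $2^{j-1}<\ell\le2^j$. It tests the sign of $\psi$ at the exponents $0,\pm1,\pm2,\pm4,\dots$ and then bisects on the exponent, which takes $O(\log(2+|j|))$ evaluations. It then applies Newton's method to $\psi$ from $2^j$ until (2.2) holds. By convexity the Newton iterates decrease to $\ell$, so the search is always finite.

**Theorem 3.1** Let $f$ be as in Theorem 2.3 and satisfy the assumptions of this section. With this line search, Algorithm 2.1 reaches $\|e_i\|\le\varepsilon$ within $(3n+o(1))\log\log(1/\varepsilon)$ iterations as $\varepsilon\to0$. For all sufficiently small $\varepsilon$ it uses at most
$$C_0\,n\,(\log\log(1/\varepsilon))^2$$
function and gradient evaluations, where $C_0$ is an absolute constant.

*Proof:* The iteration count follows from Theorem 2.3, since $\log\frac{3n}{3n-1}\ge\frac1{3n}$. It remains to show that for large $i$ the search uses at most an absolute multiple of $\log L_i$ evaluations.

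The point $x_i+\ell d$ has a lower function value than $x_i$, so $\ell\to0$. From $-\sigma\ell/p=\phi(\ell)\le-\sigma\ell+M\ell^2/2$ we get $\ell\ge\sigma/M$. Also
$$\sigma\ge\|g_i\|/\operatorname{cond}B_i,\qquad \operatorname{cond}B_i\le(\operatorname{tr}B_i)^n/\det B_0 .$$
Using (2.7), and the fact that $i\le L_i$ for large $i$, we obtain $|\log\ell|\le CL_i$. Since $\log(CL_i)\sim\log L_i$, the first phase has the required cost.

For the second phase, let $T$ be the Taylor polynomial of degree $p$ of $\phi$ at zero. Its leading coefficient is $P(d)+o(1)\ge c$. On $[0,2\ell]$,
$$|\phi-T|\le C\ell^{p+1},\qquad |\phi''-T''|\le C\ell^{p-1}.$$
Put $A=\max_{[0,\ell]}|T|$. Equivalence of norms on polynomials of degree at most $p$ gives
$$A\ge c\ell^p,\qquad \max_{[0,2\ell]}|T''|\le CA/\ell^2 .$$
On $[0,\ell]$ we have $-\sigma\ell\le\phi\le0$. Hence $A\le\sigma\ell+C\ell A$, and $A\le2\sigma\ell$ for large $i$.

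It follows that $\chi(u)=\psi(\ell u)/(\sigma\ell)$ satisfies
$$\chi(0)=\chi(1)=0,\qquad \chi'(0)=1-p,\qquad 0\le\chi''\le C\ \text{ on }[0,2].$$
Consequently $\min_{[0,1]}\chi\le-c$, and $\chi'(1)\ge c$ by convexity. A Newton step from $u\in[1,2]$ gives
$$0\le u_+-1\le(u-1)\Big(1-\frac{\chi'(1)}{\chi'(u)}\Big)\le\min\{(1-c)(u-1),\ C(u-1)^2\}.$$
So $\chi(u)\le1/K_i$ after at most $C+\log_2\log K_i$ steps. Since $\log K_i\sim L_i$, the proof is complete. ∎

One more gradient per iteration removes the need to know $p$. Put
$$\delta_i=\frac{\|g_i\|^2}{\|g(x_i-g_i)-g_i\|}.$$
Let $p_i$ be an even integer in $[2,\max\{2,\log(1/\|g_i\|)\}]$ nearest to $1+\log\|g_i\|/\log\delta_i$. If this expression is undefined, let $p_i=2$.

**Corollary 3.2** Under the assumptions of Theorem 3.1, the conclusions of Theorems 2.3 and 3.1 remain true when iteration $i$ uses $p_i$ in place of $p$.

*Proof:* If $t_i$ had a positive limit, then $p_i$ and $K_i$ would be bounded, and the first part of the proof of Theorem 2.3 would give a contradiction. Hence $x_i\to x_*$.

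Let $G$ be the average Hessian between $x_i$ and $x_i-g_i$. Then $G=\nabla^2P(e_i)+o(\|e_i\|^{p-2})$. For $p=2$ this is continuity of the Hessian, and for $p>2$ it follows from $\|g_i\|=o(\|e_i\|)$. Euler's identity gives $Ge_i=(p-1)g_i+o(\|g_i\|)$. Therefore, for large $i$,
$$c\frac{\|g_i\|^2}{\|e_i\|}\le\frac{e_i^TGg_i}{\|e_i\|}\le\|Gg_i\|\le C\|e_i\|^{p-2}\|g_i\|\le C\frac{\|g_i\|^2}{\|e_i\|}.$$
Thus $\delta_i\asymp\|e_i\|$, and (2.1) shows that $p_i=p$ from some iteration on. The two theorems apply from that iteration. ∎

## 4. Superlinear convergence when the degree depends on the direction

Hypothesis (H) excludes $x_1^2+x_2^4$, and every other function whose Hessian at $x_*$ is singular but not zero. Such a function has no single degree. The obstacle resembles Schnabel's objection to self-scaling [14, Section 4], that information from one direction is applied to all directions. We overcome it by letting the degree be a matrix.

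We say that $f$ has *finite type* if it is $C^\infty$ near $x_*$ and, for each $v\ne0$, the function $\lambda\mapsto t(x_*+\lambda v)$ vanishes to a finite order $\operatorname{ord}(v)$ at zero. Every convex analytic function with a unique minimizer has finite type. The next lemma follows from a normal form due to Schulz [15]. We include a proof for completeness.

**Lemma 4.1** Let $f$ be convex and of finite type. There are positive even integers $p_1,\dots,p_n$ and a symmetric matrix $W_*$ with eigenvalues $1/p_j$ for which the following holds. Put $p=\max_jp_j$, $q_*=\operatorname{lcm}(p_1,\dots,p_n)$ and
$$E(x)=g(x)^TW_*(x-x_*)-t(x).$$
Then near $x_*$,
$$\|e\|\le Ct^{1/p},\qquad |E|\le Ct^{1+1/q_*}. \tag{4.1}$$

*Proof:* Take $x_*=0$ and $f(0)=0$. Each order is even, because $f\ge0$. The inequality
$$0\le f(\lambda(v+w))\le\tfrac12f(2\lambda v)+\tfrac12f(2\lambda w)$$
shows that the sets $\{0\}\cup\{v:\operatorname{ord}(v)\ge m\}$ are subspaces. They decrease to $\{0\}$. Choose orthonormal coordinates in which each of them is a coordinate subspace, and let $p_j$ be the order along the $j$th axis. Then $\operatorname{ord}(v)=\min\{p_j:v_j\ne0\}$.

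Let $W_*=\operatorname{diag}(1/p_j)$ and $f_\tau(\xi)=\tau^{-1}f(\tau^{W_*}\xi)$. As $\tau\to0$, the functions $f_\tau$ stay bounded on bounded parts of the axes, and hence by convexity on all bounded sets. Let $c_\alpha$ be the Taylor coefficients of $f$, and put $w(\alpha)=\sum_j\alpha_j/p_j$. On bounded sets,
$$f_\tau(\xi)=\sum_{|\alpha|\le p}c_\alpha\tau^{w(\alpha)-1}\xi^\alpha+O(\tau^{1/p}).$$
Boundedness forces $c_\alpha=0$ whenever $w(\alpha)<1$. Each $w(\alpha)$ is a multiple of $1/q_*$, so
$$f_\tau=P+O(\tau^{1/q_*}),\qquad P(\xi)=\sum_{w(\alpha)=1}c_\alpha\xi^\alpha .$$

The polynomial $P$ is convex and nonnegative, so its zero set is convex. A polynomial that vanishes on a segment vanishes on the whole line, so the zero set is a subspace. This subspace is invariant under every $\tau^{W_*}$. If it were nonzero, it would contain an eigenvector $v$ of $W_*$, say with eigenvalue $1/p_j$. But then $\operatorname{ord}(v)=p_j$, and $P(v)=\lim\tau^{-1}f(\tau^{1/p_j}v)\ne0$. Hence $P$ is positive away from zero.

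Every small $x\ne0$ can be written as $\tau^{W_*}\xi$ with $\|\xi\|=1$ and $\tau$ small. Then $f(x)\asymp\tau$ and $\|x\|\le\tau^{1/p}$. The Taylor coefficients of $E$ are $(w(\alpha)-1)c_\alpha$, which vanish for $w(\alpha)\le1$. Thus $|E(x)|\le C\tau^{1+1/q_*}$. ∎

The use of the lemma is that it gives a model which is *linear* in its unknowns. Let $\mathcal W$ be a linear space of symmetric matrices that contains $W_*$. The space of all symmetric matrices will always do. We regard triples
$$\theta=(\zeta,b,W)\in R\times R^n\times\mathcal W$$
as vectors in $R^N$, using the Frobenius inner product on $\mathcal W$. Here
$$N=1+n+\dim\mathcal W\le(n+1)(n+2)/2 .$$
Define $a(x)\in R^N$ by
$$a(x)^T\theta=\zeta+g(x)^T\big(b+W(x-x_0)\big).$$
For $\theta_*=(\zeta_*,\,W_*e_0,\,W_*)$ with $\zeta_*=-t_0$, we have
$$a(x)^T\theta_*=f(x)-f(x_0)+E(x). \tag{4.2}$$
Each evaluation of $f$ and $g$ therefore gives one nearly exact linear equation for $\theta_*$.

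The method keeps an ellipsoid with center $\theta_i$ and matrix $V_i$ that is meant to contain $\theta_*$. It chooses the next point using the model in the ellipsoid that predicts the lowest minimum value.

**Algorithm 4.2** Given $x_0$ and an integer $q\ge2$, set $\theta_0=0$ and $V_0=nI$, and let $u$ be the triple $(1,0,0)$. At iteration $i$, let $\bar x_i$ be a point of least gradient norm among $x_0,\dots,x_i$. Put
$$m_i=\|g(\bar x_i)\|,\qquad \Delta_i=m_i^{1/q},\qquad K_i=m_i^{-1/q^2},\qquad \gamma_i=1+1/K_i .$$

1. Set $\tilde\theta=(\tilde\zeta,\tilde b,\tilde W)=\theta_i-V_iu/(u^TV_iu)^{1/2}$.
2. Let $x_{i+1}$ minimize $\tilde b^T(x-x_0)+\frac12(x-x_0)^T\tilde W(x-x_0)$ subject to $\|x-\bar x_i\|\le\Delta_i$. Among several minimizers, take one nearest to $\bar x_i$.
3. With $a=a(x_{i+1})$ and $h=a^TV_ia$, set
$$\theta_{i+1}=\theta_i+\frac{f(x_{i+1})-f(x_0)-a^T\theta_i}{\gamma_ih}\,V_ia,\qquad V_{i+1}=\gamma_iV_i-\frac{V_iaa^TV_i}{h}.$$

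Since $a\ne0$ and $\gamma_i>1$, every $V_i$ is positive definite. An iteration needs one value of $f$ and of $g$, $O(N^2)$ arithmetic operations, and one trust region subproblem in $n$ variables.

**Theorem 4.3** Let $f$ be convex and of finite type, let $W_*\in\mathcal W$, and let $q\ge q_*$. Put $\kappa=1/(5Nq^2)$. If $\|g(x_0)\|$ is sufficiently small, then Algorithm 4.2 satisfies
$$m_k\le\exp\big(-(1+\kappa)^k\big)\quad\text{for all }k\ge0, \tag{4.3}$$
and $\bar x_k\to x_*$ with R-order at least $1+\kappa$.

*Proof:* The constants in this proof do not depend on $x_0$. We take $m_0$ as small as is needed, and note that $m_i\le m_0$.

By convexity, $\|g\|$ is bounded away from zero outside any neighborhood of $x_*$. So every $\bar x_i$ is close to $x_*$. From $t\le\|g\|\|e\|$ and (4.1) we get $t(\bar x_i)^{1/p}\le Cm_i^{1/(p-1)}$. Hence
$$f(x)\le f(\bar x_i)\quad\text{implies}\quad\|x-x_*\|\le Cm_i^{1/(p-1)}. \tag{4.4}$$
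Since $q\ge p$, this level set lies in the interior of the ball in step 2. In particular $\|e_{i+1}\|\le2\Delta_i$, and $t_{i+1}\le C\Delta_i^2$. By (4.1),
$$|E(x_{i+1})|\le Ct_{i+1}\Delta_i^{2/q}=Ct_{i+1}K_i^{-2}\le t_{i+1}/2 . \tag{4.5}$$

Put $B_i=V_i^{-1}$ and $\Phi_i=(\theta_*-\theta_i)^TB_i(\theta_*-\theta_i)$. We show by induction that $\Phi_i\le1$. This holds for $i=0$, because $\|W_*\|_F^2\le n/4$ and $x_0$ is close to $x_*$.

Assume $\Phi_i\le1$. Then $\theta_*$ lies in the ellipsoid $(\theta-\theta_i)^TB_i(\theta-\theta_i)\le1$. The point $\tilde\theta$ minimizes $\zeta$ over this ellipsoid, so $\tilde\zeta\le\zeta_*$.

The optimality condition in step 2 is
$$\tilde b+\tilde W(x_{i+1}-x_0)=-\mu(x_{i+1}-\bar x_i),\qquad\mu\ge0 .$$
If $\mu>0$, then $x_{i+1}$ is on the boundary of the ball. In that case $f(x_{i+1})>f(\bar x_i)$, and convexity gives $g_{i+1}^T(x_{i+1}-\bar x_i)>0$. Whether or not $\mu$ is zero, we conclude that
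$$a^T\tilde\theta\le\tilde\zeta\le\zeta_* .$$
On the other hand, (4.2) and (4.5) give $a^T\theta_*\ge\zeta_*+t_{i+1}/2$. Both points lie in the ellipsoid, so
$$t_{i+1}/2\le a^T(\theta_*-\tilde\theta)\le2\sqrt h . \tag{4.6}$$

The Sherman–Morrison formula shows that
$$\gamma_iB_{i+1}=B_i+K_iaa^T/h, \tag{4.7}$$
and that $\theta_{i+1}$ minimizes the nonnegative quadratic function
$$J(\theta)=(\theta-\theta_i)^TB_i(\theta-\theta_i)+\frac{K_i}h\big(f(x_{i+1})-f(x_0)-a^T\theta\big)^2 .$$
The Hessian of $J$ is $2\gamma_iB_{i+1}$. Using (4.2), (4.5) and (4.6), we obtain
$$\gamma_i\Phi_{i+1}\le J(\theta_*)=\Phi_i+\frac{K_iE(x_{i+1})^2}{h}\le1+CK_i^{-3}\le\gamma_i .$$
This completes the induction, and so (4.6) holds at every iteration.

We now compare trace and determinant as before. We may assume $K_i\ge N$, so that $\gamma_i^N\le3$. Then (4.7) gives
$$\det B_{i+1}=\gamma_i^{-N}(1+K_i)\det B_i\ge\tfrac13K_i\det B_i .$$
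Near $x_*$ we have $\|a\|^2\le2$, and the Lipschitz continuity of $g$ gives $\|g\|^2\le Ct$. By (4.6), $h\ge cm_{i+1}^4$. Since $q\ge2$, we also have $K_i\le m_{i+1}^{-1/4}$. Taking traces in (4.7) and summing,
$$\operatorname{tr}B_k\le Ck\,m_k^{-17/4}\qquad(k\ge1).$$

Let $L_k=\log(1/m_k)$ and $S_k=L_0+\dots+L_{k-1}$. The inequality $\det B_k\le(\operatorname{tr}B_k)^N$ yields
$$S_k/q^2\le\tfrac{17}4NL_k+Ck .$$
Since $S_k\ge kL_0$, the last term is at most $\frac3{20}S_k/q^2$ when $L_0$ is large. Hence $L_k\ge\kappa S_k$, and $S_{k+1}\ge(1+\kappa)S_k$. It follows that
$$L_k\ge\kappa(1+\kappa)^{k-1}L_0\qquad(k\ge1).$$
For $L_0\ge(1+\kappa)/\kappa$ this gives (4.3). The statement about $\bar x_k$ follows from (4.4). ∎

Inequality (4.3) can be checked while the method runs. This allows us to dispense with both the good starting point and the bound on $q_*$.

Let $z_0,z_1,\dots$ be the iterates of steepest descent with Armijo backtracking. For $r=2,3,\dots$, and for each $r$ with $q=2,\dots,r$ in turn, run Algorithm 4.2 from $z_r$, taking $\mathcal W$ to be all symmetric matrices. Abandon a run as soon as it violates (4.3).

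**Corollary 4.4** Let $f$ be convex and real analytic on $R^n$, and suppose that it attains its minimum. From any $z_0$, after finitely many evaluations this procedure either finds a minimizer or enters a run that is never abandoned. In the second case, the points $\bar x_k$ of that run converge to a minimizer with R-order greater than one.

*Proof:* Suppose first that the minimizer is unique. Then $z_r\to x_*$. By Theorem 4.3, a run from $z_r$ with $q=q_*$ is never abandoned once $r$ is large. So only finitely many runs are made. The last one satisfies (4.3) with its own value of $q$, and (4.4) gives the conclusion.

In general, convexity and analyticity show that the minimizers form an affine subspace, with direction space $Z$, say. A convex function that is constant on one line is constant on every parallel line, so $f$ is invariant under translation by $Z$. All $z_r$ therefore lie in $z_0+Z^\perp$, on which $f$ has a unique minimizer.

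Let $U$ be the space of triples with $b\in Z^\perp$ and $WZ=\{0\}$. By induction, $a$, $\theta_i$ and $\tilde\theta$ lie in $U$, the matrix $V_i$ maps $U$ to itself, and the tie rule in step 2 keeps $x_{i+1}$ in $z_0+Z^\perp$. Each run is thus a run for the restricted function, except that $V_0$ is a larger multiple of $I$. This changes only the constants in the proof of Theorem 4.3, and the larger $N$ only weakens the test (4.3). The first case now applies. ∎

If a bound $q\ge q_*$ is known, only that value need be tried, and the order is at least $1+1/(5Nq^2)$. For example, $q=4$ suffices for a sum of squares and fourth powers of linear forms, such as Powell's singular function.

## 5. Relation of this analysis to earlier methods

Theorem 2.3 does not conflict with Schnabel's necessary condition on $\gamma_i$, which concerns unit steps and Q-superlinear convergence. The passage from $H_i$ to $B_i$ in Lemma 2.2 is the equivalence between self-scaling and Biggs-type updates that he uses in proving his Theorem 2.3. The idea of estimating a degree for the objective function goes back to Biggs [2].

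Jacobson and Oksman [8] used Euler's identity as a linear model, and obtained finite termination on exactly homogeneous functions. Model (4.2) reduces to theirs when $\mathcal W$ consists of the multiples of $I$, in which case $N=n+2$. Shor [17] analyzed space dilation methods through a quantity like $\Phi_i$, assuming two-sided bounds on $g^Te/t$ and a known minimum value. His $r$-algorithm dilates along $y_i$, as (2.4) does. Charisopoulos and Davis [4] obtain superlinear convergence for sharp semismooth problems, also with a known minimum value. In Algorithm 4.2, the ellipsoid update is of the kind used in system identification [6]. The optimistic choice in step 1, and its analysis by determinants, are borrowed from work on linear bandits [1].

Superlinear convergence at singular solutions is known for methods with more derivative information. Accelerated Newton methods attain it locally, under regularity conditions on the singularity; see Griewank [7]. Tensor methods attain it for functions that are uniformly convex of degree $p$, using derivatives up to order $p$ (Doikov and Nesterov [5]). Forming those derivatives by differences takes on the order of $n^{p-1}$ gradients per step. In Theorem 4.3 the number of gradients needed for accuracy $\varepsilon$ is asymptotically $O(q^2n^2\log\log(1/\varepsilon))$, so the power of $n$ does not depend on the degeneracy.

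One might suspect that Theorem 2.3 merely reflects an accurate line search. The next example shows that the target $1/p$ matters. With exact minimization along each line, no choice of scaling gives the theorem.

**Example 5.1** For every $p>2$ there are a convex $C^2$ function on $R^2$ satisfying (H), a point $x_0$ and a positive definite $H_0$ with the following property. For every sequence $\gamma_i>0$, method (1.2) with exact line searches gives
$$\|e_{i+1}\|=\rho\|e_i\|\quad\text{for all }i,\qquad \rho=\Big(\frac{\sqrt5-1}2\Big)^{1/(p-1)} .$$

*Proof:* Let $Q$ be the rotation through $\omega=2\pi/5$, so that $\rho^{p-1}=2\cos\omega$. Put $u_j=Q^j(1,0)^T$, and for an integer $m\ge3$ let
$$F(x)=\sum_{j=0}^4\max\{u_j^Tx,0\}^m,\qquad f=F^{p/m}.$$
The function $f$ is convex, $C^2$, positively homogeneous of degree $p$ and invariant under $Q$. At any $x\ne0$ at least two of the numbers $u_j^Tx$ are positive, so $\nabla^2F(x)$ is positive definite. Thus $f$ has a unique minimizer on each line.

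Let $\vartheta(x)$ be the signed angle from $x$ to $g(x)$. It is zero at $u_0$. At a point with polar angle $\alpha\in(0,\pi/5)$, it tends to $-\alpha$ as $m\to\infty$. Since $\cos\omega<\rho<1$, we have
$$0<\frac{\rho-\cos\omega}{\sin\omega}<\tan\frac\pi5 .$$
For large $m$, continuity therefore gives a point $x_0\neq 0$ with $\tan\vartheta(x_0)=(\cos\omega-\rho)/\sin\omega$.

Define $x_i=\rho^iQ^ix_0$, so that $g_i=(2\cos\omega)^iQ^ig_0$. With $\vartheta=\vartheta(x_0)$, the product $g_{i+1}^Ts_i$ is a multiple of $\rho\cos\vartheta-\cos(\vartheta+\omega)$, which is zero. Hence $x_{i+1}$ minimizes $f$ on the line through $x_i$ and $x_{i+1}$. Moreover,
$$y_i=(2\cos\omega\,Q-I)g_i=Q^2g_i$$
is parallel to $g_{i+2}$, and so $y_i^Ts_{i+1}=0$.

Since $g_0^Ts_0<0$, we may choose a positive definite $H_0$ with $H_0g_0=-s_0$. If the method has produced $x_0,\dots,x_{i+1}$, the secant equation gives $y_i^TH_{i+1}g_{i+1}=s_i^Tg_{i+1}=0$. The next direction is then parallel to $s_{i+1}$, whatever $\gamma_i$ is, and the line search returns $x_{i+2}$. ∎

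## 6. Summary and concluding remarks

A singular Hessian does not confine self-scaling methods to linear convergence. For convex functions with a positive homogeneous leading term, changing the two scalars $\gamma_i$ and $\lambda_i$ gives the self-scaling BFGS method global convergence with R-order at least $3n/(3n-1)$. When the degree depends on the direction, Euler's identity holds approximately with a matrix in place of the degree. Estimating this matrix gives a method, using only function and gradient values, whose best iterates have R-order greater than one on every convex analytic function that attains its minimum.

We have not tested either method numerically, and we give no bound on the time before the asymptotic rates take over. Algorithm 4.2 needs $O(n^4)$ operations per iteration in the general case, and its guaranteed order is close to one. We do not know whether the factors $K_i$ in Algorithm 2.1 must be unbounded. Nor do we know whether the generality of Corollary 4.4 can be reached with $O(n^2)$ operations per iteration.
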